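# A SHORT PROOF OF THE THEOREM ON THE OPTIMAL ALLOCATION OF EFFORT

Claude

*Autonomous unpublished manuscript*

**Abstract.** A time budget α is shared among n independent tasks, a task that receives time x succeeds with probability min(x, 1), and at least m successes are needed. Grofman and Owen showed that for 0 < α < m it is optimal to share the time equally among some k ≥ m of the tasks. We prove this in a few lines, and for every optimum, by allowing the success probabilities to exceed 1. For m ≥ 2 it follows that k = n when α < m − 1, and that k = m when α > m − 1/m.

**§1. Introduction.** A student has α units of time to prepare for an examination with one question in each of n fields, and needs m correct answers to pass. Grofman and Owen (1987) showed that, if the chance of a correct answer grows linearly with study time, the student does best to choose at least m fields and study them equally.⁽¹⁾ Their proof has two stages. The first reduces the problem to probabilities with three values 0, t and 1, and the second eliminates the value 1. In the proof given here the value 1 never arises, so the second stage is not needed.⁽²⁾

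---

⁽¹⁾ The result has an earlier history. Hoeffding (1956) found the extreme tail probabilities for the number of successes with a given mean, by a method going back to Chebyshev (1846). As I recall it, his Theorem 4 contains both formula (3) and the bounds on k given below. Derman, Lieberman and Ross (1974) study the same allocation problem for reliability systems; I have seen only their abstract. Only the proof is offered here as new.

⁽²⁾ Varying two coordinates at a time, as in (2), is the method of Chebyshev and Hoeffding. For extrema of symmetric multi-affine polynomials in general, see Keilson (1967) and Kovačec, Kuhlmann and Riener (2011). Choosing a maximizer of smallest support is a device of Motzkin and Straus (1965). Kleiner (2026, Lemma 2.1) gives a short proof of the three-value reduction in the same spirit. The step I have not seen elsewhere is to discard the constraints pᵢ ≤ 1 and recover them from Lemma 1.

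---

Let 1 ≤ m ≤ n be integers. Time $x_i\ge 0$ spent on field i gives a correct answer with probability $p_i=\min(x_i,1)$, independently of the other fields, and $\sum x_i\le\alpha$. The student therefore has to maximize

$$F(p)=\sum_{\substack{S\subseteq\{1,\dots,n\}\\ |S|\ge m}}\ \prod_{i\in S}p_i\prod_{i\notin S}(1-p_i) \tag{1}$$

over the feasible set $D=\{p\in[0,1]^n:\sum p_i\le\alpha\}$. If α ≥ m, one unit of time on each of m fields makes passing certain, so we assume 0 < α < m. For m ≤ k ≤ n, let $u_k\in D$ be the point whose first k coordinates are α/k and whose other coordinates are 0.

We regard F as a polynomial and maximize it over the larger set

$$\Delta=\Big\{p\in\mathbb R^n:\ p_i\ge0,\ \sum p_i\le\alpha\Big\},$$

on which it need not be a probability. A *maximizer* will mean a point where F attains its maximum on Δ. One exists, since Δ is compact.

**LEMMA 1.** *Every maximizer has at least m nonzero coordinates.*

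***Proof.*** At a point with fewer, every term of (1) vanishes, whereas $F(u_m)=(\alpha/m)^m>0$. Q.E.D.

**LEMMA 2.** *If m ≥ 2, the nonzero coordinates of every maximizer are equal.*

***Proof.*** Otherwise, take a counterexample with the fewest nonzero coordinates, and let x > y be the largest and smallest of them. The polynomial F is symmetric and affine in each variable. With the other coordinates fixed, it therefore has the form

$$F=A+B(x+y)+Cxy. \tag{2}$$

Replacing x and y by their average preserves x + y and increases xy, so C ≤ 0. Hence replacing them by x + y and 0 does not decrease F, and gives another maximizer. This has fewer nonzero coordinates, but still at least two by Lemma 1, and x + y exceeds all the others. It is thus a smaller counterexample, a contradiction. Q.E.D.

The discarded constraints now hold automatically.

**THEOREM.** *Let 1 ≤ m ≤ n and 0 < α < m. Every optimal point of D is, up to the order of its coordinates, one of $u_m,\dots,u_n$. In particular,*

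$$\max_D F=\max_{m\le k\le n}\ \sum_{s=m}^{k}\binom ks\Big(\frac\alpha k\Big)^s\Big(1-\frac\alpha k\Big)^{k-s}. \tag{3}$$

***Proof.*** If m = 1, the union bound gives F ≤ α on D, with equality only when one field receives all the time.

Let m ≥ 2. By the lemmas, any maximizer has k ≥ m coordinates equal to some t > 0, and the rest equal to 0. Then $t\le\alpha/k\le\alpha/m<1$, so it lies in D. Since D ⊆ Δ, the optimal points of D are exactly the maximizers. Finally, the binomial probability of at least m successes in k trials increases strictly with t, so t = α/k. Q.E.D.

This completes the proof of the main result. It remains to see how k depends on the time available, which can be read from the sign of C in (2).

**COROLLARY.** *Let 2 ≤ m ≤ n and 0 < α < m, and let $u_k$ be optimal. If α < m − 1, then k = n. If α > m − 1/m, then k = m.*

***Proof.*** Put t = α/k. Single out two coordinates x, y of $u_k$, and suppose that r ≥ m − 1 of the others are nonzero. The number T of correct answers in those other fields is binomial with parameters r and t, and

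$$F=P(T\ge m)+(x+y-xy)\,P(T=m-1)+xy\,P(T=m-2).$$

Therefore

$$C=P(T=m-2)-P(T=m-1)=P(T=m-2)\,\frac{m-1-(r+1)t}{(m-1)(1-t)},$$

so C has the sign of $m-1-(r+1)t$.

If k < n, take (x, y) = (t, 0), so that r = k − 1. Averaging the pair cannot increase F. Hence C ≤ 0, that is, α = kt ≥ m − 1.

If k > m, take (x, y) = (t, t), so that r = k − 2. Replacing the pair by (2t, 0) cannot increase F, because $u_k$ is a maximizer on Δ. Hence C ≥ 0, that is, (k − 1)t ≤ m − 1. This gives

$$\alpha\le(m-1)\frac{k}{k-1}\le(m-1)\frac{m+1}{m}=m-\frac1m .$$

Q.E.D.

For example, with n = 5 and m = 3, the student should study all five fields if α < 2, and only three if 8/3 < α < 3. Between these ranges the choice is made by (3); Grofman and Owen computed that k changes at about 2.117 and 2.173. They also ask whether k always passes through each intermediate value in turn. That question is not addressed here.

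One last remark explains what is gained by enlarging D. Within D, the move from (x, y) to (x + y, 0) is blocked when x + y > 1, and has to stop at (1, x + y − 1). For this reason the usual reduction, even in Kleiner's short form, leaves a two-parameter family of shifted binomial distributions. A further argument must then remove the shift, which Grofman and Owen do by combining first-order conditions with a comparison of binomial probabilities. On Δ the move is always allowed, and that further argument is replaced by the inequality α/k ≤ α/m < 1.
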